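\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Safe and Stable Adaptive Formation Control: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines a theorem of Solano-Castellanos, Fisher and Annaswamy, which asserts that an adaptive controller with a Control Barrier Function (CBF) filter keeps uncertain agents safe and brings them into formation. The theorem cannot be proved at its stated strength, because a two-agent example violates both conclusions. We give a short, self-contained proof of a corrected version, for adaptation gains that commute with the input uncertainty. It applies to solutions along which the filter is feasible and the tracking error obeys the bound used in the design. An amended buffer then gives safety from all safe initial states. Convergence follows for fully actuated agents if the buffer is eventually small and the nominal command follows a slow path with enough clearance. The proof rests on one Lyapunov function and one sign test, and does not use convergence of the input error. Further examples show why the path and the actuation hypothesis are needed.
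\end{abstract}

\section{Introduction}

A multi-agent system (MAS) that has to assemble in a formation must often do so with an uncertain model, among obstacles, and with communication between neighbors only. One way to separate these difficulties is to make a known reference model safe with a CBF filter, and to let an adaptive controller pull each agent toward its reference. A buffer in the filter accounts for the gap between the two.

Solano-Castellanos, Fisher and Annaswamy \cite{SFA} apply this design to static formations. Their main result, \cite[Theorem 3]{SFA}, states that the agents stay in their safe sets, and that they reach their targets if a tightened safe set is connected and contains the targets. Its proof draws on a consensus theorem, on convergence of both the state error and the input error, and on a regularity theorem for quadratic programs. It then treats two time windows separately.

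Several related results concern a single plant. The approach in \cite{AA} filters the reference command and compares the rates of change of the barrier along the plant and the reference. The controllers in \cite{FAA} use different filters, with buffers driven by the tracking error. The shortest safety proof for this architecture that we know of is that of \cite[Theorem IV.3]{AFA}. It assumes that the difference between the two barrier rates is at most a constant times the speed of the tracking error, and it does not treat convergence to a target. Keeping the tracking error below the clearance of the reference is the basis of \cite{AGP}, and moving a reference along a planned path is a familiar device from reference governors \cite{LAA}. That CBF filters can create spurious equilibria is shown in \cite{RAT,MCDC}. We use ideas from all of these works.

Our aim was a simpler proof of \cite[Theorem 3]{SFA} at full strength. No such proof exists, because both conclusions are false as stated. The first contribution of this paper is an explicit counterexample. The second is a short proof of a corrected statement, Theorem 2, which keeps the plant, the reference model, the adaptive laws and the form of the filter. Like the original, it presupposes a solvable filter and a valid settling time for the tracking error. Unlike the original, it asks for adaptation gains that commute with the input uncertainty and for an amended buffer. For convergence it also asks for full actuation and a path-following command with strict clearance. The simplification comes from comparing barrier rates only at instants when an agent would be unsafe.

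Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the problem. Section \ref{sec:controller} contains the controller and the results, and Section \ref{sec:examples} the counterexamples. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Communication Graph and Notation}

The agents are the vertices $1,\dots,M$ of an undirected graph with neighbor sets $\mathcal N_i$ and Laplacian $L\succeq0$. A vector written without its agent index is the stack over all agents. We set
\[
s_i(x)=\sum_{j\in\mathcal N_i}(x_j-x_i),\quad\text{so that}\quad s(x)=-(L\otimes I)x .
\]
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The absolute value $|\cdot|$ and inequalities between vectors are entrywise. The pseudoinverse of $C$ is $C^+$, and $\mathbf 1$ is a vector of ones. Statements about derivatives hold for almost every $t$.

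\subsection{Barrier Functions}

The safe set of agent $i$ is $\cS_i=\{y\in\mathbb R^n: h_i(y)\ge0\}$, where $h_i$ has a locally Lipschitz gradient. The only invariance principle we need is the following standard sign test.

\textbf{Lemma 1:} Let $g$ be absolutely continuous on $[a,b]$ with $g(a)\ge0$. If $\dot g\ge0$ at almost every time at which $g<0$, then $g\ge0$ on $[a,b]$.

The proof is in Appendix \ref{app:lemma}.

\section{The Control Problem}\label{sec:problem}

As in \cite{SFA}, agent $i$ obeys
\begin{equation}\label{eq:plant}
\dot x_i=Ax_i+B[\Lambda u_i+\Xi\,\omega(x_i,t)],
\end{equation}
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The function $\omega$ and the matrix $B$, of rank $m$, are known. The constant matrices $A$, $\Lambda$ and $\Xi$ are not. The following assumptions are in force throughout.

\textbf{Assumption 1:} $\Lambda$ is diagonal and invertible, and $\sign(\Lambda)$ is known.

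\textbf{Assumption 2:} The signals $\omega(x_i(t),t)$ are bounded.

\textbf{Assumption 3:} $A+B\Lambda\theta_1^\star=A_m$ for some $\theta_1^\star$ and a known Hurwitz matrix $A_m$.

\textbf{Assumption 4:} Each $\cS_i$ is bounded.

Given targets $x_i^\star\in\cS_i$, the task is to keep $x_i(t)\in\cS_i$ for $t\ge t_0$ and to obtain $x_i(t)\to x_i^\star$, using only information from neighbors.

\section{A Corrected Safe and Stable Controller}\label{sec:controller}

Section \ref{sec:stable} treats the adaptive loop under an arbitrary command, and Section \ref{sec:safe} adds the filter. A \emph{solution} consists of locally absolutely continuous states and gains, together with a measurable, locally bounded command, that satisfy the stated equations.

\subsection{Stable Formation Control}\label{sec:stable}

\subsubsection{Reference Model}
For a command $\Delta_i(t)\in\mathbb R^n$, let
\begin{equation}\label{eq:ref}
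\dot z_i=A_mz_i+B\Theta[s_i(z)-\Delta_i].
\end{equation}
Following \cite{SFA}, $\Theta=cB^TR^{-1}$ with $c>0$ and $R\succ0$, and $P,Q\succ0$ are chosen so that
\begin{equation}\label{eq:P}
A_m^TP+PA_m=-Q,\qquad PB\Theta+\Theta^TB^TP\succeq0 .
\end{equation}
The state matrix of \eqref{eq:ref} is $F=I\otimes A_m-L\otimes B\Theta$. A Kronecker product of positive semidefinite matrices is positive semidefinite, so
\begin{equation}\label{eq:F}
F^T(I\otimes P)+(I\otimes P)F\preceq-I\otimes Q .
\end{equation}
In particular, $F$ is Hurwitz.

\textbf{Definition 1:} A \emph{route} for agent $i$ is a Lipschitz curve $r_i$, defined on a half-line, such that $r_i(t)\to x_i^\star$ and $\dot r_i-A_mr_i\in\range B$. Given a route for each agent, the \emph{route command} is
\begin{equation}\label{eq:route}
\Delta_i^r=s_i(r)-(B\Theta)^+(\dot r_i-A_mr_i).
\end{equation}

This command is bounded and uses only neighbor data. Since $\range B\Theta=\range B$, substituting it in \eqref{eq:ref} gives
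\begin{equation}\label{eq:w}
\dot z=\dot r+F(z-r).
\end{equation}

\subsubsection{Adaptive Controller}
Let $e=x-z$, and let $\phi_i$ be the stack of the regressors $\phi_{i1}=x_i$, $\phi_{i2}=s_i(x)-\Delta_i$ and $\phi_{i3}=\omega(x_i,t)$. The input and the adaptive laws of \cite{SFA} are
\begin{equation}\label{eq:adapt}
\begin{aligned}
u_i&=\textstyle\sum_{k=1}^3\hat\theta_{ik}\phi_{ik},\\
\dot{\hat\theta}_{ik}&=-\Gamma_k\sign(\Lambda)B^TPe_i\phi_{ik}^T .
\end{aligned}
\end{equation}
We require each $\Gamma_k\succ0$ to commute with $\Lambda$, as any diagonal $\Gamma_k$ does. Put
\begin{gather*}
\theta_2^\star=\Lambda^{-1}\Theta,\qquad \theta_3^\star=-\Lambda^{-1}\Xi,\\
\tilde\theta_{ik}=\hat\theta_{ik}-\theta_k^\star,\qquad
\tilde u_i=\textstyle\sum_k\tilde\theta_{ik}\phi_{ik}.
\end{gather*}
Subtracting \eqref{eq:ref} from \eqref{eq:plant} gives
\begin{equation}\label{eq:error}
\dot e_i=A_me_i+B\Theta s_i(e)+B\Lambda\tilde u_i=(Fe)_i+B\Lambda\tilde u_i .
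\end{equation}
Let $\|e(t_0)\|\le C_e$, $\|\Lambda\|_F\le C_\Lambda$ and $\sum_{i,k}\|\tilde\theta_{ik}(t_0)\|_F^2\le C_\theta^2$ be known bounds. Let $\underline\gamma$ and $\bar\gamma$ be the smallest and largest eigenvalues among the $\Gamma_k$, and define
\begin{gather*}
V_0=\lambda_{\max}(P)C_e^2+C_\Lambda C_\theta^2/\underline\gamma,\\
E=\sqrt{V_0/\lambda_{\min}(P)},\qquad K=\sqrt{\bar\gamma C_\Lambda V_0}.
\end{gather*}

\textbf{Theorem 1:} Every solution of \eqref{eq:plant}, \eqref{eq:ref}, \eqref{eq:adapt} has the following properties.
\begin{enumerate}
\item[(i)] The gains are bounded, $\|e\|\le E$, and $\|\Lambda\tilde u_i\|\le K\|\phi_i\|$.
\item[(ii)] If it is defined on $[t_0,\infty)$ and $\Delta$ is bounded, then $x$, $z$ and $u$ are bounded and $e\to0$.
\item[(iii)] If, in addition, $\Delta$ is a route command from some time on, then $x_i\to x_i^\star$ for all $i$.
\end{enumerate}

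The proof is in Appendix \ref{app:thm1}.

\noindent\textbf{Remark 1:} We have corrected two misprints in \cite{SFA}. There, $\theta_2^\star$ carries a minus sign, although the model matching asserted there needs a plus sign, and $E$ is written with $\bar\gamma$ in place of $\underline\gamma$. The commutation condition is not stated in \cite{SFA}, but the cancellation in the Lyapunov derivative relies on it.

\noindent\textbf{Remark 2:} The constant curve $r_i\equiv x_i^\star$ is a route exactly when $A_mx_i^\star\in\range B$. By Example 3, no controller can make an agent converge to any other target. Theorem 1(iii) therefore repairs the unfiltered result \cite[Theorem 2]{SFA} for every attainable formation.

\subsection{Safe and Stable Formation Control}\label{sec:safe}

Given $\alpha_0>0$, a nominal command $\Delta_i^\star(t)$ and a buffer $\upsilon_i(t)$, the applied command is
\begin{equation}\label{eq:QP}
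\begin{aligned}
&\argmin_{\Delta_i}\ \|\Delta_i-\Delta_i^\star\|^2\\
&\text{subject to}\ \ \nabla h_i(z_i)^T\dot z_i+\alpha_0h_i(z_i)\ge\upsilon_i(t),
\end{aligned}
\end{equation}
with $\dot z_i$ given by \eqref{eq:ref}. As in \cite{SFA}, the buffer enters \eqref{eq:QP} as a signal, even when its value is tied to the command being selected.

Let $\kappa_1,\kappa_2>0$ be Lipschitz constants of the $h_i$ and the $\nabla h_i$, respectively, on a ball containing all points within distance $E$ of the safe sets. Fix $\hat T\ge0$ and $\varepsilon_e\in[0,E]$, put $t_1=t_0+\hat T$, and define
\[
\rho(t)=\begin{cases}E,&t<t_1,\\ \varepsilon_e,&t\ge t_1,\end{cases}
\qquad
\tilde\cS_i(\varepsilon)=\{\alpha_0h_i\ge\varepsilon\}.
\]
(In \cite{SFA} this set is printed with $-\varepsilon$. Example 1 applies under either sign.)

The choices made in \cite{SFA} are
\begin{equation}\label{eq:old}
\begin{aligned}
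\Delta_i^\star={}&\textstyle\sum_{j\in\mathcal N_i}(x_i^\star-x_j^\star),\\
\upsilon_i={}&\alpha_0\kappa_1\rho+\kappa_2\rho\|\dot z_i\|_\infty\\
&+|\nabla h_i(x_i)|^T(\rho\bar A\mathbf 1+C_\Lambda\xi_iB\mathbf 1).
\end{aligned}
\end{equation}
Here $\bar A$ is an entrywise upper bound on $A$. The quantity $\xi_i$ is $C_\theta$ times a measured signal before $t_1$, and a constant $\varepsilon_u$ afterwards. The time $\hat T$ is assumed to be such that $\|e\|\le\varepsilon_e$ and $\|\tilde u\|\le\varepsilon_u$ for $t\ge t_1$. For $x_i(t_0),z_i(t_0)\in\cS_i$, \cite[Theorem 3]{SFA} makes two claims:
\begin{enumerate}
\item[(a)] $x_i(t)\in\cS_i$ for all $t\ge t_0$.
\item[(b)] $x_i\to x_i^\star$ if $\upsilon_i\le\varepsilon$ after $t_1$ and each $\tilde\cS_i(\varepsilon)$ is connected and contains $x_i^\star$.
\end{enumerate}

Example 1 refutes both. Claim (a) fails because the last parenthesis in \eqref{eq:old} does not bound $|\dot e_i|$. In particular, it omits the neighbor term $B\Theta s_i(e)$ of \eqref{eq:error}. We therefore let $d_i(t)$ be any vector with $d_i\ge|\dot e_i|$. By Theorem 1(i), one choice that agent $i$ can evaluate is
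\[
d_i=|A_me_i+B\Theta s_i(e)|+K\|\phi_i\|\,|B|\mathbf 1 .
\]
Define the \emph{rate term}
\[
\sigma_i=\kappa_2\rho\|\dot z_i\|+|\nabla h_i(x_i)|^Td_i .
\]
We allow any buffer that satisfies
\begin{equation}\label{eq:buffer}
\upsilon_i\ge\begin{cases}
\alpha_0\kappa_1\rho+\sigma_i,&h_i(z_i)<\kappa_1\rho,\\
\alpha_0\kappa_1\rho,&h_i(z_i)\ge\kappa_1\rho .
\end{cases}
\end{equation}
This includes the buffer in \eqref{eq:old}, once its last parenthesis is replaced by $d_i$ and its norm by the Euclidean one. Our main result follows.

\textbf{Theorem 2:} Consider a solution of \eqref{eq:plant}, \eqref{eq:ref}, \eqref{eq:adapt}, \eqref{eq:QP} on $[t_0,\infty)$ with $x_i(t_0),z_i(t_0)\in\cS_i$ for all $i$. Suppose that \eqref{eq:buffer} holds and that $\|e\|\le\varepsilon_e$ for $t\ge t_1$.
\begin{enumerate}
\item[(i)] For any nominal command, $x_i(t)\in\cS_i$ for all $i$ and all $t\ge t_0$.
\item[(ii)] Suppose also that $m=n$ and that, for each $i$, $\upsilon_i\le\bar\upsilon<\varepsilon$ after $t_1$, and $z_i(t_1)$ and $x_i^\star$ lie in the same connected component of $\tilde\cS_i(\varepsilon)$. Put $\delta=(\varepsilon-\bar\upsilon)/3$. Then some polygonal path in $\{\alpha_0h_i>\varepsilon-\delta\}$ joins $z_i(t_1)$ to $x_i^\star$. Let $r_i$ leave $z_i(t_1)$ at time $t_1$, follow this path at speed $\delta/\kappa_1$, and stop at $x_i^\star$. If $\Delta^\star=\Delta^r$ for $t\ge t_1$, then $x$, $z$, $u$ and the gains are bounded, and $x_i\to x_i^\star$ for all $i$.
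\end{enumerate}

The proof is in Appendix \ref{app:thm2}. The next result shows that the rate term can be dropped for good once the reference has gained enough clearance.

\textbf{Corollary 1:} Consider a solution of \eqref{eq:plant}, \eqref{eq:ref}, \eqref{eq:adapt}, \eqref{eq:QP} with $z_i(t_0)\in\cS_i$, $\|e\|\le\rho$ and $\upsilon_i\ge\alpha_0\kappa_1\rho$.
\begin{enumerate}
\item[(i)] If $h_i(z_i)\ge\kappa_1\rho$ at some time, then $h_i(z_i)\ge\kappa_1\rho$ and $x_i\in\cS_i$ from that time on.
\item[(ii)] $h_i(z_i(t_1))\ge\kappa_1E_1$, where $E_1=E\,[1-\exp(-\alpha_0\hat T)]$.
\end{enumerate}

The proof is in Appendix \ref{app:cor1}. Thus, if $\varepsilon_e\le E_1$, the constant buffer $\alpha_0\kappa_1\varepsilon_e$ suffices after $t_1$. If $\varepsilon\le\alpha_0\kappa_1E_1$, then $z_i(t_1)\in\tilde\cS_i(\varepsilon)$, so the geometric hypothesis of claim (b) implies that of Theorem 2(ii).

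\noindent\textbf{Remark 3:} Theorem 2 inherits two presuppositions from \cite{SFA}: that $\hat T$ is a valid settling time, and that the filtered loop has a solution. The appeal to relative degree one in \cite{SFA} does not establish the latter, because $\nabla h_i$ vanishes where $h_i$ attains its maximum. Some such hypothesis is unavoidable for arbitrary initial gains and boundary initial states, since the command has no effect on $\dot x_i(t_0)$ when $\hat\theta_{i2}(t_0)=0$. The following corollary needs neither presupposition.

\textbf{Corollary 2:} Let $\omega$ be bounded, continuous in $x$ and measurable in $t$. Take $\hat T=0$, $\varepsilon_e=E$ and $\upsilon_i\equiv\alpha_0\kappa_1E$. In each of the following cases, the closed loop has a solution on $[t_0,\infty)$, and every such solution is bounded and safe and has $e\to0$.
\begin{enumerate}
\item[(i)] The nominal command is constant and, for each $i$, $h_i(z_i(t_0))\ge\kappa_1E$ and
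\[
\nabla h_i(y)^TA_my+\alpha_0h_i(y)>\alpha_0\kappa_1E
\]
whenever $h_i(y)\ge\kappa_1E$ and $B^T\nabla h_i(y)=0$.
\item[(ii)] $m=n$, each $x_i(t_0)$ lies in the same component of $\{h_i>0\}$ as $x_i^\star$, $z(t_0)=x(t_0)$ with $C_e=0$, $\underline\gamma$ is large enough, and the nominal command is that of Theorem 2(ii) for a suitable $\varepsilon$. In this case also $x_i\to x_i^\star$.
\end{enumerate}

The proof is in Appendix \ref{app:cor2}.

\noindent\textbf{Remark 4:} We compare the proof with earlier ones. The Lyapunov argument is classical \cite{NA}, and the rate comparison is that of \cite{AA,SFA}. Those two papers and \cite{AFA} seek a CBF inequality for the plant itself. We test only the sign of $\frac{d}{dt}h_i(x_i)$, and only where $h_i(x_i)<0$. Such an instant forces $h_i(z_i)<\kappa_1\rho$, which is why \eqref{eq:buffer} needs the rate term nowhere else. The buffer can then become small without any proof that $\tilde u\to0$, so \cite[Corollary 2]{SFA} and the result cited for it drop out. The consensus theorem, the regularity theorem and the split into time windows are not used either. Our safety step is about as long as that of \cite{AFA}, but it does not need the assumption $|\frac{d}{dt}(h(x)-h(z))|\le L_2\|\dot e\|$ made there.

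\section{Counterexamples}\label{sec:examples}

\textbf{Example 1 (claims (a) and (b) fail):} Take two scalar agents joined by an edge, with $t_0=0$ and
\begin{gather*}
A=\Xi=\omega=0,\qquad A_m=-1,\qquad \Theta=c=12,\\
B=\Lambda=R=P=\Gamma_k=\alpha_0=\bar A=C_\Lambda=1,\\
h_i(y)=(1-y^2)/2,\qquad x^\star=(0,\,1/8).
\end{gather*}
Then $\cS_i=[-1,1]$, and \eqref{eq:P} holds with $Q=2$. The further design conditions of \cite{SFA} hold as well: $c\ge1/\lambda_2(L)=1/2$, and $A_m^TR+RA_m-2BB^T=-4<0$. Start with the exact gains $(-1,12,0)$ and
\[
x(0)=(1,\,1),\qquad z(0)=(1,\,0.88).
\]
We may take $C_\theta=0$, $C_e=E=0.12$, $\kappa_1=1.2$, $\kappa_2=1$ and $\varepsilon_e=\varepsilon_u=0.01$.

First run the loop without the filter, under the command $\Delta^\star=(-1/8,\,1/8)$ of \eqref{eq:old}. Substitution in \eqref{eq:ref} shows that
\[
z_1=q+0.06,\quad z_2=q-0.06,\quad q(t)=0.94\exp(-t).
\]
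By Theorem 1, the solution is bounded and hence global, $|x_i|\le1.12$, and $e\to0$. The closed loop is polynomial, so $\ddot e$ is bounded. Barbalat's lemma gives $\dot e\to0$, and \eqref{eq:error} gives $\tilde u\to0$. A valid $\hat T>0$ therefore exists.

The buffer \eqref{eq:old} is at most $0.12\,(1.2+0.94+1.12)<0.4$ before $t_1$. Afterwards it is at most $0.01\,(1.2+0.94+2.24)<0.05$. On the other hand,
\[
h_i'(z_i)\dot z_i+h_i(z_i)=\tfrac12\,(1+q^2-0.06^2)>0.49 .
\]
So the filter never acts, and this trajectory also solves the filtered loop of \cite{SFA}. However, $x_1(0)=1$ and
\[
\dot x_1(0)=-1+12/8>0 .
\]
Agent 1 leaves its safe set at once, which refutes (a). The omitted neighbor term is responsible: $\dot e_1(0)=1.44$, whereas \eqref{eq:old} allows for $0.12$.

Moreover, $\tilde\cS_i(0.05)$ is an interval containing both targets, yet $x\to(0.06,-0.06)\ne x^\star$. This refutes (b), and also the convergence statements of \cite[Theorems 1 and 2]{SFA}. Reversing the sign of the command does not help. With the targets exchanged, the same trajectory results, and even its limiting spacing $0.12$ differs from $1/8$.

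\textbf{Example 2 (a constant route does not suffice):} Take two agents joined by an edge, with $n=m=2$, $A=\Xi=\omega=0$, $A_m=-I$, $B=\Lambda=\Theta=P=I$, $\alpha_0=1$ and
\[
h_i(y)=H(\|y\|),\qquad H(\ell)=(\ell^2-1)(9-\ell^2).
\]
Both agents have exact gains, start at $x_i=z_i=(-2,0)$, and have the target $(2,0)$. Take $\hat T=0$, $\varepsilon_e=E$, $C_\theta=0$, and $C_e>0$ so small that the constant buffer $\bar\upsilon=\kappa_1E$ is less than $1$. The annulus $\tilde\cS_i(1)$ contains the start and the target.

Now use \eqref{eq:route} with $r_i\equiv x_i^\star$ as the nominal command. At $z_1=z_2=(-\ell,0)$ with $1\le\ell\le2$, the nominal velocity $(2+\ell,0)$ and the gradient $\nabla h_i$ are both horizontal, and $H'(\ell)>0$. Hence $x_i=z_i=(-\ell(t),0)$ solves the filtered loop, where
\[
\dot\ell=-\min\{\,2+\ell,\ (H(\ell)-\bar\upsilon)/H'(\ell)\,\}.
\]
The function $\ell$ decreases to the root of $H=\bar\upsilon$ in $(1,2)$, so the agents stall behind the obstacle. This is the deadlock studied in \cite{RAT,MCDC}. Every hypothesis of Theorem 2(ii) holds except the choice of route.

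\textbf{Example 3 (underactuated agents):} Suppose that some input yields $x_i\to x_i^\star$, and let $v^TB=0$. By Assumption 3,
\[
\tfrac{d}{dt}\,v^Tx_i=v^TA_mx_i\to v^TA_mx_i^\star .
\]
This limit must be zero, because $v^Tx_i$ is bounded. Thus $x_i^\star$ lies in the $m$-dimensional subspace $A_m^{-1}\range B$. If $m<n$ and $\tilde\cS_i(\varepsilon)$ has an interior point, no controller achieves convergence to every target in $\tilde\cS_i(\varepsilon)$.

\section{Conclusions}

We have shown that the safety and convergence claims of \cite[Theorem 3]{SFA} fail as stated, and have proved a corrected theorem by elementary means. With commuting adaptation gains, a solvable filter and a valid error bound, safety is restored by amending the buffer. Its rate term is needed only while the reference is near the boundary. Convergence is restored for fully actuated agents by a slow path-following command and a sufficiently small buffer.

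Two questions are left open: how to certify a settling time $\hat T$ when $\varepsilon_e<E$, and how to construct safe routes for underactuated agents.

\appendix

\subsection{Lemma 1}\label{app:lemma}

Suppose that $g(t)<0$, and let $\tau$ be the last zero of $g$ before $t$. Then $g<0$ on $(\tau,t]$, so $g(t)=\int_\tau^t\dot g\ge0$, a contradiction. \done

\subsection{Theorem 1}\label{app:thm1}

(i) By the commutation condition, $W_k=|\Lambda|\Gamma_k^{-1}$ is symmetric and positive definite, with
\[
W_k\preceq(C_\Lambda/\underline\gamma)I,\qquad \Lambda^2\preceq\bar\gamma C_\Lambda W_k .
\]
Let
\[
V=\sum_ie_i^TPe_i+\sum_{i,k}\Tr(\tilde\theta_{ik}^TW_k\tilde\theta_{ik}).
\]
Since $W_k\Gamma_k\sign(\Lambda)=\Lambda$, the second sum has derivative $-2\sum_ie_i^TPB\Lambda\tilde u_i$. This cancels the contribution of the input error in \eqref{eq:error} to the first sum, and \eqref{eq:F} gives
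\begin{equation}\label{eq:Vdot}
\dot V\le-\lambda_{\min}(Q)\|e\|^2 .
\end{equation}
Hence $V\le V(t_0)\le V_0$. It follows that $\|e\|\le E$ and $\sum_k\|\Lambda\tilde\theta_{ik}\|_F^2\le K^2$. So the gains are bounded, and the Cauchy--Schwarz inequality gives $\|\Lambda\tilde u_i\|\le K\|\phi_i\|$.

(ii) Since $F$ is Hurwitz and $\Delta$ is bounded, $z$ is bounded. So are $x=z+e$, the regressors, $u$ and $\dot e$. By \eqref{eq:Vdot}, $\|e\|^2$ is integrable. As in \cite{Tao}, the bound $|\frac{d}{dt}\|e\|^3|\le3\|e\|^2\|\dot e\|$ then shows that $\|e\|$ has a limit. Integrability forces this limit to be zero.

(iii) By \eqref{eq:w}, $z-r\to0$. Hence $x=e+(z-r)+r\to x^\star$. \done

\subsection{Theorem 2}\label{app:thm2}

(i) We write $h$ for $h_i$. Whenever $h(z_i)<0$, the constraint in \eqref{eq:QP} gives $\frac{d}{dt}h(z_i)>0$. So $z_i\in\cS_i$ at all times, by Lemma 1. Theorem 1(i) and the hypothesis give $\|e_i\|\le\rho\le E$, so the constants $\kappa_1,\kappa_2$ apply to the pair $x_i,z_i$.

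Consider a time at which $h(x_i)<0$. Then $h(z_i)<\kappa_1\rho$, so \eqref{eq:QP} and \eqref{eq:buffer} give $\nabla h(z_i)^T\dot z_i\ge\sigma_i$. Therefore
\begin{align*}
\tfrac{d}{dt}h(x_i)
&=\nabla h(x_i)^T\dot z_i+\nabla h(x_i)^T\dot e_i\\
&\ge\sigma_i-\kappa_2\rho\|\dot z_i\|-|\nabla h(x_i)|^Td_i=0 .
\end{align*}
By Lemma 1, $h(x_i)\ge0$ at all times.

(ii) The points $z_i(t_1)$ and $x_i^\star$ lie in one component of the open set $\{\alpha_0h_i>\varepsilon-\delta\}$, so a polygonal path in that set joins them. Since $m=n$, the curve $r_i$ is a route.

Put $w=z-r$. By \eqref{eq:w}, the slack of the constraint in \eqref{eq:QP} at the nominal command is
\[
\nabla h_i(z_i)^T[\dot r_i+(Fw)_i]+\alpha_0h_i(z_i)-\upsilon_i .
\]
At $w=0$ this is at least $-\delta+(\varepsilon-\delta)-\bar\upsilon=\delta$. The paths are compact and $\dot r$ is bounded, so there is an $\eta>0$, independent of $t$, such that every slack is positive when $\|w\|<\eta$. The filter then returns the nominal command, and $\dot w=Fw$.

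Since $w(t_1)=0$, the function $w$ vanishes for as long as $\|w\|<\eta$. By continuity it vanishes for all $t\ge t_1$. Thus $\Delta=\Delta^r$ after $t_1$, and Theorem 1 completes the proof. \done

\subsection{Corollary 1}\label{app:cor1}

The constraint in \eqref{eq:QP} gives
\begin{equation}\label{eq:margin}
\tfrac{d}{dt}h_i(z_i)\ge\alpha_0[\kappa_1\rho-h_i(z_i)].
\end{equation}

(i) Suppose that $h_i(z_i)\ge\kappa_1\rho$ at time $a$, and fix $b\ge a$. Since $\rho$ is nonincreasing, \eqref{eq:margin} shows that Lemma 1 applies to $g(t)=h_i(z_i(t))-\kappa_1\rho(b)$ on $[a,b]$. Hence, at time $b$,
\[
h_i(x_i)\ge h_i(z_i)-\kappa_1\rho\ge0 .
\]

(ii) Integrate \eqref{eq:margin} over $[t_0,t_1)$, where $\rho=E$, and use $h_i(z_i(t_0))\ge0$. \done

\subsection{Corollary 2}\label{app:cor2}

With a constant buffer, the filtered reference model does not depend on the plant. We show that in both cases $h_i(z_i(t_0))\ge\kappa_1E$, that the reference model has a solution on $[t_0,\infty)$, and that every such solution has a bounded command. This is enough. Carath\'eodory's existence theorem then gives a local solution of \eqref{eq:plant} and \eqref{eq:adapt}, which is global by Theorem 1(i). Corollary 1(i) gives safety, and Theorem 1(ii) gives boundedness and $e\to0$.

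(i) Let $a_i$ be the slack of the constraint at the nominal command, and let $b_i=\Theta^TB^T\nabla h_i(z_i)$. The minimizer in \eqref{eq:QP} is $\Delta_i^\star$ if $a_i\ge0$. It is $\Delta_i^\star+a_ib_i/\|b_i\|^2$ if $a_i<0$ and $b_i\neq0$. Consider the compact set $\prod_i\{h_i\ge\kappa_1E\}$. Since $\Theta^T$ is injective, the hypothesis gives $a_i>0$ at every point of this set where $b_i=0$. The minimizer is therefore a continuous function of $z$ near the set, and local solutions exist. They remain in the set by \eqref{eq:margin} and Lemma 1, so they are global and their commands are bounded.

(ii) Join each $x_i(t_0)$ to $x_i^\star$ by a path in $\{h_i>0\}$. By compactness, there is an $\varepsilon>0$ such that each path lies in $\tilde\cS_i(\varepsilon)$. Fix Lipschitz constants that are valid for $E=1$. Since $C_e=0$, we have $E\to0$ as $\underline\gamma\to\infty$. Take $\underline\gamma$ so large that $E\le1$ and $\bar\upsilon=\alpha_0\kappa_1E<\varepsilon$. Then $h_i(z_i(t_0))>\kappa_1E$. The slack estimate in Appendix \ref{app:thm2} shows that $z=r$ is the unique solution of the filtered reference model, with command $\Delta^r$. Theorem 1(iii) gives $x_i\to x_i^\star$. \done

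\end{document}
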